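# Un sous-système non plat d'un système plat de dimension différentielle 2

Claude

*Autonomous unpublished manuscript*

# A non-flat subsystem of a flat system of differential dimension 2

**Abstract.** Ollivier and Sadik stated that every parametrizable real smooth system of differential dimension at most 2 is flat. This is false: we exhibit a flat system of differential dimension 2 whose quotient by rotations is nowhere flat. A variant is stationary and has flat outputs, but only time-dependent ones. The statement does hold in differential dimension at most 1 when the parametrization is a submersion.

**Résumé.** Selon un énoncé d'Ollivier et Sadik, tout système réel lisse paramétrable de dimension différentielle au plus 2 serait plat. Nous donnons un contre-exemple, quotient d'un système plat par les rotations. Une variante stationnaire possède des sorties plates, mais seulement si on leur permet de dépendre du temps. L'énoncé reste vrai en dimension au plus 1 lorsque le paramétrage est une submersion.

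## Abridged version

The aim of this note was to simplify the proof of the main theorem of [10] (th. 2, or th. 6 in the French text). **That theorem is false, so no proof of it can be given.** We prove a counterexample instead.

Put $\omega(a,b)=\operatorname{Im}(\bar a b)$ and consider the system
$$y_2'=\omega(X'',X'''),\qquad y_3'=\omega(X''',X^{(4)}),$$
where $X$ is complex and $y_2,y_3$ are real. It becomes linear once $\operatorname{Re}X$ is prescribed, and this yields flat outputs. It is also invariant under rotations. Writing $X=Re^{i\theta}$, the functions $R$, $\kappa=\theta'$, $y_2$, $y_3$ therefore define a subsystem, from which $\theta$ is absent.

Comparing two mixed partial derivatives shows that any parametrization of this subsystem provides a primitive of $\kappa$ on some open set. If the subsystem were flat, $\theta$ would thus be one of its functions, which is absurd.

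## Introduction

Monge's problem asks when the solutions of an underdetermined differential system can be expressed through arbitrary functions and finitely many of their derivatives. Hilbert [8] and Cartan [2] studied the case of one arbitrary function. The flat systems of Fliess, Lévine, Martin and Rouchon [6, 7] are those for which the expression can be chosen locally invertible. For one control, linearizability by dynamic feedback already implies flatness (Charlet *et al.* [3]).

Ollivier and Sadik [10] asserted the same for two controls. They deduced that a stationary system with two controls and time-dependent flat outputs also has time-independent ones, a question of Pereira da Silva and Rouchon [11]. We disprove both assertions, with the definitions of [10]. The first question is also treated by Chetverikov [4], whose hypotheses we have not compared with these.

Our tool, differentiation with respect to the highest derivatives in a parametrization, goes back to Hilbert and underlies the criterion of Rouchon [12] and Sluis [13]. The idea of continuing with lower derivatives appears in Avanessoff and Pomet [1] and in [10]. Flat outputs compatible with a symmetry are discussed by Martin, Murray and Rouchon [9], and quotients by symmetry groups are used for dynamic linearization by Clelland, Klotz and Vassiliou [5]. We know of no earlier occurrence of the counterexamples below. Their proofs depend on no cited result.

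## 1. Flat diffieties

We follow the conventions of [10]. A *diffiety* is an open subset $V$ of $\mathbf R^I$, with $I$ countable, equipped with a derivation $\delta=\sum c_i\partial_{x_i}$. The $c_i$ belong to the ring $\mathcal O(V)$ of smooth functions of finitely many coordinates. We write $f'=\delta f$. Morphisms are smooth maps that commute with the derivations.

The *trivial* diffiety $T^m$ has coordinates $z_l^{(k)}$, for $1\le l\le m$ and $k\ge0$, with $\delta z_l^{(k)}=z_l^{(k+1)}$. A *system of differential dimension* $m$ over a diffiety $U_*$ is an open subset of $\mathbf R^n\times T^m\times U_*$ whose derivation extends that of $T^m\times U_*$. When no base is mentioned, it is a point, and the system is *stationary*. A surjective morphism $\tilde V\to V$ gives an inclusion $\mathcal O(V)\subset\mathcal O(\tilde V)$ and makes $V$ a *subsystem* of $\tilde V$.

**Definition 1.** — *A system $V/U_*$ is* parametrizable *if, for some surjective morphism $U\to U_*$ and some open set $W\subset T^\mu\times U$, there is a morphism $\phi:W\to V\times_{U_*}U$ over $U$ with dense image.*

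*It is* flat *if a dense open subset of $V$ is covered by open sets isomorphic over $U_*$ to open subsets of $T^m\times U_*$. The functions corresponding to the $z_l$ are* flat outputs.

The theorem of [10] says that parametrizable implies flat when $m\le2$.

Complex-valued functions will serve as a notation for pairs of real ones, and $\omega(a,b)=\operatorname{Im}(\bar ab)$. Let $V$ be the system of differential dimension 2 with real coordinates $y_2,y_3,R^{(k)},\kappa^{(k)}$ ($k\ge 0$), where $R>0$, defined by
$$y_j'=\omega(x_j,x_{j+1})\quad(j=2,3),\qquad\text{where } x_j=(\delta+i\kappa)^jR. \tag{1}$$

**Theorem 2.** (Endogenous $\ne$ exogenous) —

a) *The system $V$ is a subsystem of a stationary flat system of differential dimension 2. It is parametrizable by a submersion from an open subset of $T^2$.*

b) *No nonempty open subset of $V$ is flat. More generally, for any $l\ge0$ and any diffiety $U$, no nonempty open subset of $V\times T^l\times U$ is flat over $U$.*

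Thus $V\times T^{m-2}$ is a counterexample in every differential dimension $m\ge2$. Taking for $U$ the time line $\mathbf R_t$, with $t'=1$, shows that $V$ has no time-dependent flat outputs either.

Next, let $S$ be the stationary system of differential dimension 2 with a free complex variable $\xi$ and equations
$$y_j'=\omega\big((\delta+i)^j\xi,\ (\delta+i)^{j+1}\xi\big)\quad(j=2,3).$$

**Theorem 3.** — *The system $S\times\mathbf R_t$ is flat over $\mathbf R_t$, but no nonempty open subset of $S$ has time-independent flat outputs.*

What remains of the theorem of [10] is its classical part.

**Proposition 4.** — *A system of differential dimension at most 1 is flat if it has a parametrization $\phi$ that is a submersion on the fibres over $U$.*

The hypothesis means that any finitely many fibre coordinates pull back to functions with independent differentials in the $z_l^{(k)}$. It is used tacitly in [10] and cannot be dropped. Indeed, $x'=0$ is parametrized with dense image by sending countably many components of $W$ to the rational numbers.

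## 2. An iteration of Rouchon's lemma

Let $O$ be a nonempty open subset of $T^\mu\times U$, and let $z$ be one of the $z_l$. Put $\partial_k=\partial/\partial z^{(k)}$ for $k\ge0$, and $\partial_k=0$ for $k<0$. These derivations commute with each other, and
$$[\partial_k,\delta]=\partial_{k-1}\qquad(k\in\mathbf Z).$$
The order $\operatorname{ord}f$ is the largest $k$ such that $\partial_kf\not\equiv0$ on $O$, or $-\infty$ if there is none. We say that $f$ *depends on* $z$ if $\operatorname{ord}f\ge0$.

**Lemma 5.** — *If $\operatorname{ord}f'\le n+1$, then $\operatorname{ord}f\le n$ and*
$$\partial_nf=\partial_{n+1}(f'),\qquad \partial_{n-1}f=\partial_n(f')-(\partial_nf)'.$$
*In particular, if $f'$ is constant, then $f$ is locally constant on the fibres over $U$.*

*Proof.* — We have $\partial_kf=\partial_{k+1}(f')-(\partial_{k+1}f)'$, and $\partial_kf=0$ for large $k$. Descending induction on $k$ gives the first assertion. For the second, take $n=-1$ and each $z_l$ in turn. ∎

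**Lemma 6.** — *Let $R>0$, $\kappa$, $y_2$, $y_3$ be elements of $\mathcal O(O)$ satisfying (1). If $R$ or $\kappa$ depends on $z$, then there are a nonempty open set $O_1\subset O$ and $\psi\in\mathcal O(O_1)$ such that $\kappa=\psi'$.*

*Proof.* — a) *Derivations in the rotating frame.* Let
$$\rho=\max(\operatorname{ord}R,\ \operatorname{ord}\kappa-1)\ge-1.$$
For $k\in\mathbf Z$, define the real function
$$\theta_k=\sum_{s\ge0}(-\delta)^s\,\partial_{k+1+s}\kappa .$$
The sum is finite, and it would equal $\partial_k\theta$ if $\kappa$ had a primitive $\theta$. By construction,
$$\theta_k'+\theta_{k-1}=\partial_k\kappa,\qquad \theta_\rho=\partial_{\rho+1}\kappa,\qquad\theta_k=0\quad(k>\rho).$$
Put $\nabla=\delta+i\kappa$ and $\nabla_k=\partial_k+i\theta_k$. Then
$$[\nabla_k,\nabla]=\partial_{k-1}+i(\partial_k\kappa-\theta_k')=\nabla_{k-1}. \tag{2}$$
Since $\omega(ia,b)+\omega(a,ib)=0$, we also have
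$$\omega(a,b)'=\omega(\nabla a,b)+\omega(a,\nabla b),\qquad \partial_k\,\omega(a,b)=\omega(\nabla_ka,b)+\omega(a,\nabla_kb). \tag{3}$$

b) *Leading terms.* Set
$$p=\nabla_\rho R=\partial_\rho R+iR\,\partial_{\rho+1}\kappa,\qquad q_j=\nabla_{\rho+j-1}\,x_j .$$
By the choice of $\rho$, we have $p\not\equiv0$, $\operatorname{ord}p\le\rho+1$, and $\nabla_kR=0$ for $k>\rho$. Equation (2) gives $\nabla_kx_{j+1}=\nabla\nabla_kx_j+\nabla_{k-1}x_j$. By induction on $j$,
$$\nabla_kx_j=0\quad(k>\rho+j),\qquad\nabla_{\rho+j}\,x_j=p,\qquad q_{j+1}=q_j+\nabla p. \tag{4}$$

c) *Mixed partial derivatives.* Fix $j\in\{2,3\}$ and put $n=\rho+j$. By (3) and (4), the function $y_j'=\omega(x_j,x_{j+1})$ has order at most $n+1$, and
$$\partial_{n+1}(y_j')=\omega(x_j,p),\qquad\partial_n(y_j')=\omega(p,x_{j+1})+\omega(x_j,q_{j+1}).$$
As $\omega(x_j,p)'=\omega(x_{j+1},p)+\omega(x_j,\nabla p)$, Lemma 5 gives
$$\partial_ny_j=\omega(x_j,p),\qquad\partial_{n-1}y_j=\omega(x_j,q_j)+2\,\omega(p,x_{j+1}). \tag{5}$$

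Since $n\ge\rho+2$, we have $\nabla_n=\partial_n$, $\nabla_{n-1}=\partial_{n-1}$ and $\partial_np=0$. Differentiating (5) therefore yields
$$\begin{aligned}
\partial_{n-1}\partial_ny_j&=\omega(q_j,p)+\omega(x_j,\partial_{n-1}p),\\
\partial_n\partial_{n-1}y_j&=\omega(p,q_j)+\omega(x_j,\partial_nq_j)+2\,\omega(p,q_{j+1}).
\end{aligned}$$
The left sides are equal, and $\partial_{n-1}p=\partial_{n-1}\partial_nx_j=\partial_nq_j$. Hence
$$\omega(p,\ q_j+q_{j+1})=0\qquad(j=2,3).$$

d) *The primitive.* Subtract these two equations. By (4), $q_4-q_2=2\nabla p$, so $\omega(p,\nabla p)=0$. On a small open set where $p\neq0$, write $p=|p|e^{-i\psi}$. Then
$$0=\omega(p,\nabla p)=|p|^2(\kappa-\psi').\qquad∎$$

## 3. Applying the lemma

*Proof of Theorem 2.* — a) Let $F$ be the system with a free complex variable $X=a+ib$ and equations
$$y_j'=\omega(X^{(j)},X^{(j+1)})=a^{(j)}b^{(j+1)}-a^{(j+1)}b^{(j)}\qquad(j=2,3).$$
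Integration by parts writes the right side as $B_j'+2(-1)^{j+1}a^{(2j+1)}b$, where $B_j$ is a polynomial in $a$, $b$ and their derivatives. In the coordinates $\eta_j=(-1)^{j+1}(y_j-B_j)/2$, the system reads
$$\eta_2'=a^{(5)}b,\qquad\eta_3'=a^{(7)}b. \tag{6}$$

Put $h=a^{(7)}/a^{(5)}$, and let $F^\circ$ be the dense open set where $a^{(5)}\ne0$ and $h'\ne0$. On $F^\circ$, set
$$z_1=a,\qquad z_2=\eta_3-h\eta_2 .$$
Then $z_2'=-h'\eta_2$, so that
$$a=z_1,\qquad\eta_2=-z_2'/h',\qquad\eta_3=z_2+h\eta_2,\qquad b=\eta_2'/a^{(5)}.$$
Conversely, for any $z_1,z_2$ with $z_1^{(5)}\neq0$ and $h'\ne0$, these formulas satisfy (6) and give back $z_1,z_2$. So $F^\circ$ is isomorphic to an open subset of $T^2$, and $F$ is flat.

On the flat system $F^*=\{X\ne0\}$, write $X=Re^{i\theta}$ and $\kappa=\theta'$. Then $X^{(j)}=e^{i\theta}x_j$, and the equations of $F$ become (1). Thus $F^*$ is $V\times\mathbf R/2\pi\mathbf Z$, with $\theta'=\kappa$. The projection $F^*\to V$ is a morphism and a surjective submersion, so $V$ is a subsystem of $F^*$. Its restriction to the dense open set $F^*\cap F^\circ$ is the required parametrization.

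b) Suppose that a nonempty open subset of $V\times T^l\times U$ is isomorphic over $U$ to an open subset of $T^\mu\times U$. The function $R$ is not locally constant on the fibres over $U$, so it depends on one of the flat outputs. Lemma 6 gives a function $\psi$ with $\psi'=\kappa$ on a nonempty open set $O_1\subset V\times T^l\times U$.

The preimage of $O_1$ in $F^*\times T^l\times U$ meets the dense open set $F^\circ\times T^l\times U$. Near a common point we have $(\theta-\psi)'=0$. Apply Lemma 5 there, in the flat coordinates provided by a). It shows that $\theta-\psi$ is locally constant on the fibres over $U$. But $\psi$ is a function on $O_1$, so $\partial_\theta(\theta-\psi)=1$. This is a contradiction. ∎

*Proof of Theorem 3.* — The substitution $X=e^{it}\xi$ is an isomorphism from $S\times\mathbf R_t$ to $F\times\mathbf R_t$ over $\mathbf R_t$. This proves the first assertion.

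Suppose that a nonempty open subset of $S$ is isomorphic to an open subset of $T^\mu$. After shrinking it, write $\xi=Re^{i\varphi}$ with $R>0$, and put $\kappa=\varphi'+1$. Then $(\delta+i)^j\xi=e^{i\varphi}(\delta+i\kappa)^jR$, so (1) holds.

Since $R$ is not locally constant, Lemma 6 applies with $U$ a point. It gives $(\psi-\varphi)'=1$ on a nonempty open set. By Lemma 5, $\psi-\varphi$ is locally constant, so its derivative is $0$. This is a contradiction. ∎

*Proof of Proposition 4.* — This is the classical reduction (cf. [2, 3, 10]). Let $u$ denote coordinates on $U_*$. By density, every nonempty open subset of the system has a nonempty preimage in $W$. Given a nonempty finite family $s$ of fibre coordinates on such a subset, the submersion hypothesis lets us choose a $z$ on which $s$ depends. Let $r\ge0$ be the largest order of the members of $s$ on the preimage.

No such family satisfies equations $s'=G(s,u)$, for these would give $\partial_rs=\partial_{r+1}(s')=0$. This settles dimension 0.

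In dimension 1, every nonempty open set contains a chart with fibre coordinates $s_1,\dots,s_n,v,v',\dots$, where $v=s_1'$ and $s_k'=H_k(s,v,u)$. Choose one with $n$ minimal, and suppose $n\ge2$. Applying $\partial_{r+1}$ once and then twice gives
$$\partial_rs_k=(\partial_vH_k)\,\partial_rs_1,\qquad(\partial_v^2H_k)(\partial_rs_1)^2=0.$$
The first equation shows that $\partial_rs_1\not\equiv0$, so $\partial_v^2H_k$ vanishes somewhere. This applies to every nonempty open subset of the chart, so $\partial_v^2H_k\equiv0$. Locally, then, $s'=g(s,u)+vf(s,u)$ with $f_1=1$.

Complete $s_1$ to coordinates by $n-1$ first integrals $\sigma(s,u)$ of $\sum f_k\partial_{s_k}$. They satisfy equations $\sigma'=G(\sigma,s_1,u)$. By the second paragraph, some $\partial_{s_1}G_k$ is nonzero on an open set. There we can solve for $s_1$ in terms of $\sigma,\sigma_k',u$, which gives a chart of the same kind with $n-1$ in place of $n$. This contradicts minimality. Hence $n=1$, and $s_1$ is a flat output. ∎

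*Example 7.* — For $j\ge1$, we have $x_j=R^{(j)}+iR\kappa^{(j-1)}$ plus terms in lower derivatives. So $V$ is the following control-affine system, with nine real states and a control $u\in\mathbf C$, where $\kappa=\operatorname{Im}x_1/R$:
$$R'=\operatorname{Re}x_1,\qquad x_1'=x_2-i\kappa x_1,\qquad x_2'=x_3-i\kappa x_2,\qquad x_3'=u-i\kappa x_3,$$
$$y_2'=\omega(x_2,x_3),\qquad y_3'=\omega(x_3,u).$$
It is nowhere flat, and it becomes flat when the single exogenous integrator $\theta'=\kappa$ is added.

*Example 8.* — The argument of [10] fails at its Lemma 4 c). In the notation of that paper, the states $x_i$ have maximal order $r$ in $z_1$ and satisfy $x_i'=f_iv_1+g_i$ with $v_1=x_1'$. The lemma asserts that $\partial_rf_i=0$. Take the system $x_3'=x_1'x_2'$, parametrized by
$$x_2=z_1'/z_2'',\qquad x_1=x_2'-z_2,\qquad x_3=z_1-z_2'x_2+\tfrac12(x_2')^2 .$$
Here $r=2$, $v_2=x_2'$ and $f=(1,0,v_2)$, but $\partial_2f_3=1/z_2''\neq0$.

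The cause is a missing term. With $A=\partial_rx_1$, Lemma 5 gives in general
$$\partial_{r-1}x_i=v_1\,\partial_rf_i-Af_i'+f_i\,\partial_{r-1}x_1+\partial_rg_i .$$
Each of the first two terms may have order $r+1$, and [10] keeps only the second. Their images under $\partial_{r+1}$ are $A\partial_rf_i$ and $-A\partial_rf_i$. The identity $\partial_{r+1}\partial_{r-1}x_i=0$ therefore imposes no condition on $f_i$.

## Conclusion

For real smooth systems, parametrizability by a submersion implies flatness in differential dimensions 0 and 1, and in no higher dimension. Our isomorphisms preserve the derivation, and the last step of Lemma 6 uses real coefficients. We therefore make no claim about flatness up to a change of time scale, or about differential fields over $\mathbf C$.
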